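# Cox's Theorem for Continuous Increasing Rules: Dense Unconditional Beliefs Suffice, a Full Conditional Range Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

For continuous, strictly monotone rules of conjunction and negation with the usual normalizations, Cox's theorem is shown to hold whenever the unconditional beliefs are dense in some interval $[0,\delta]$. Neither differentiability nor associativity is assumed, and associativity may in fact fail. An interior interval is not enough: for every $\eta\in(0,1/2)$ there is a counterexample on a countable domain whose unconditional beliefs fill $[\eta,1-\eta]$ and whose conditional beliefs fill $[0,1]$. This refutes Aczél's version of the theorem under the weaker of the two readings distinguished by Halpern. If the rules are also analytic and definable in an o-minimal structure, then a finite number of distinct unconditional beliefs, depending on the rules, suffices.

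## 1. Introduction

Cox (1946) argued that two simple requirements force degrees of belief to be probabilities in disguise. Fix an algebra of subsets of a domain $W$, called *events*. Suppose that a number $\mathrm{Bel}(V|U)\in[0,1]$ is given for all events $V$ and $U\ne\emptyset$, with $\mathrm{Bel}(\emptyset|U)=0$ and $\mathrm{Bel}(U|U)=1$. The requirements are that, for some functions $S$ and $F$,

**A1.** $\mathrm{Bel}(\overline V|U)=S(\mathrm{Bel}(V|U))$ if $U\neq\emptyset$;

**A2.** $\mathrm{Bel}(V\cap V'|U)=F(\mathrm{Bel}(V'|V\cap U),\mathrm{Bel}(V|U))$ if $V\cap U\ne\emptyset$.

We call Bel a *model* of the *rules* $(F,S)$. The rules are *admissible* if

- $F:[0,1]^2\to[0,1]$ is continuous, is strictly increasing in each argument on $(0,1]^2$, and satisfies $F(x,1)=F(1,x)=x$;
- $S:[0,1]\to[0,1]$ is continuous and strictly decreasing, and $S(S(x))=x$.

The numbers $\mathrm{Bel}(V)=\mathrm{Bel}(V|W)$ are the *unconditional beliefs*. Cox's conclusion is that Bel is *isomorphic to a probability*: for some increasing homeomorphism $g$ of $[0,1]$, the function $V\mapsto g(\mathrm{Bel}(V))$ is a finitely additive probability, and

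$$g(\mathrm{Bel}(V|U))\,g(\mathrm{Bel}(U))=g(\mathrm{Bel}(V\cap U))\quad\text{if }U\ne\emptyset.\tag{1}$$

Halpern (1999a) showed that this can fail for admissible rules on a domain of twelve points. Some further assumption is therefore needed. The standard rigorous proof, due to Paris (1994), uses the following one. (The labels A1–A4 are Halpern's.)

**A4.** The triples $(\mathrm{Bel}(U_4|U_3),\mathrm{Bel}(U_3|U_2),\mathrm{Bel}(U_2|U_1))$ with $U_1\supseteq U_2\supseteq U_3\supseteq U_4$ and $U_3\neq\emptyset$ are dense in $[0,1]^3$.

Other repairs assume Cox's functional equations outright (Halpern, 1999b), or require that the domain can be enlarged by new events with prescribed beliefs (Snow, 1998; Arnborg & Sjödin, 2000). Van Horn (2003) surveys the debate.

A much easier assumption to motivate is that belief comes in all degrees. It concerns one belief at a time, and says nothing about which combinations of beliefs occur. Aczél (1966) based his version of the theorem on it. In Halpern's formulation, Aczél assumes A2, that Bel takes every value in an interval, and that

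**A3.** $\mathrm{Bel}(V\cup V'|U)=G(\mathrm{Bel}(V|U),\mathrm{Bel}(V'|U))$ for disjoint $V,V'$,

where $G$ is continuous and strictly increasing in each argument. Paris and Halpern both found a gap in the proof. Halpern also distinguished two readings of the range assumption. On the *weak* reading, each value equals $\mathrm{Bel}(V|U)$ for some $U$ and $V$. On the *strong* reading, each value is attained for every $U$. His finite example does not touch either reading, and he left open whether such assumptions suffice.

We prove three results, all for admissible rules.

- Cox's theorem holds if the unconditional beliefs are dense in some interval $[0,\delta]$. More generally, suppose the rules have models, possibly finite, whose unconditional beliefs fill such an interval arbitrarily finely. Then *every* model with infinitely many unconditional beliefs is isomorphic to a probability, whatever gaps its own range has (Theorem 3.1).
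- Aczél's theorem is false on the weak reading. The counterexample has a countable domain and no nonempty event of belief 0, and its unconditional beliefs can be made to fill any given closed subinterval of $(0,1)$ (Theorem 4.1).
- If the rules are analytic and definable in an o-minimal structure, then Cox's theorem holds exactly once there are enough distinct unconditional beliefs, even on a single finite domain (Theorem 5.1). This gives one answer to Halpern's question about finite domains.

The closest work outside the Cox literature concerns unconditional comparative probability. Savage (1954) and Villegas (1964) obtain additive representations in the absence of atoms. Mackenzie (2019) allows atoms, for instance when each is outweighed three times over by smaller events. Those theorems do not involve a conjunction rule. Here the main difficulty is the product rule (1).

Section 2 collects basic facts and explains why Cox's own method cannot work. Sections 3, 4, and 5 prove the three theorems, and Section 6 discusses them.

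## 2. What A1 and A2 Give, and What They Do Not

Fix admissible rules and a model. Write $[V|U]$ for $\mathrm{Bel}(V|U)$ and $m(V)$ for $\mathrm{Bel}(V)$. An event $V$ is *null* if $m(V)=0$. An *atom* is a non-null event that cannot be split into two non-null events. To *rescale* by an increasing homeomorphism $g$ of $[0,1]$ is to replace Bel by $g\circ\mathrm{Bel}$ and conjugate $F$ and $S$ by $g$. This preserves admissibility.

Admissibility implies that $F(x,y)=0$ exactly when $xy=0$. By A2, we have $[V|U]=[V\cap U|U]$, and $[A|C]=F([A|B],[B|C])$ whenever $A\subseteq B\subseteq C$ and $B\neq\emptyset$.

For $0\le a\le b\le 1$ with $b>0$, let $D(a,b)$ be the unique $x$ with $F(x,b)=a$. The function $D$ is continuous, strictly increasing in $a$, and strictly decreasing in $b$ when $a>0$. If $A\subseteq B$ and $B$ is non-null, then $[A|B]=D(m(A),m(B))$.

**Lemma 2.1:** *There is a continuous function $G$ on $\Delta=\{(x,y)\in[0,1]^2:y\le S(x)\}$, strictly increasing in each argument, such that every model satisfies A3. Moreover, $G(x,0)=x$, $G(0,y)=y$, and $G(x,S(x))=1$.*

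**Proof:** Let $A,B\subseteq U$ be disjoint, with $x=[A|U]<1$ and $y=[B|U]$. Then $[B|U\setminus A]=D(y,S(x))$. Applying A1, A2, and A1 again, we find that $[A\cup B|U]$ equals

$$G(x,y):=S\big(F(S(D(y,S(x))),S(x))\big).$$

Put $G(1,0)=1$. Monotonicity and the boundary values can be read from the formula. Continuity at $(1,0)$ follows from $G(x,y)\ge x$. $\square$

We use three consequences repeatedly.

- As $m(E)\to0$, we have $m(A\cup E)-m(A)\to0$, uniformly over events and models.
- For $0<\gamma\le1$, the number $\rho(\gamma)=\min\{G(x,y)-x:(x,y)\in\Delta,\ y\ge\gamma\}$ is positive. So at most $1/\rho(\gamma)$ disjoint events have belief at least $\gamma$.
- If there are at most $n$ disjoint non-null events, then $m$ takes at most $2^n$ values. Indeed, a largest such family consists of atoms and has null complement.

Cox's method is to prove that $F$ is associative and then solve the associativity equation. But a full range does not make $F$ associative. Take $\Pr(i)=2^{-i}$ on the positive integers. Every number in $[0,1]$ is the probability of an event. Among three disjoint nonempty events, the one containing the smallest integer has at least half of their total probability. Hence A2 never evaluates $F$ near $(1/2,2/3)$, the point that corresponds to three equally likely events. We may add a small smooth bump to $xy$ there. The resulting $F$ is admissible and satisfies A2, but $F(F(\frac12,\frac23),z)\ne F(\frac12,F(\frac23,z))$ for small $z>0$.

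So we study $F(x,y)$ only as $x\to0$. Counting arguments produce a scale on which the limiting behavior of $F$ is Lipschitz. Rademacher's theorem then supplies, almost everywhere, the derivatives that Cox had to assume.

## 3. Cox's Theorem from a Dense Range

Consider the following condition on a model.

**A5.** For some $\delta>0$, the closure of the set of unconditional beliefs contains $[0,\delta]$.

We need only a weaker condition on the rules, which can be witnessed by finite domains.

**A5′.** There is $\delta>0$ such that, for every $\epsilon>0$, some model of $(F,S)$ has an unconditional belief within $\epsilon$ of each point of $[0,\delta]$.

**Theorem 3.1:** *Let $(F,S)$ be admissible rules satisfying A5′. There is an increasing homeomorphism $g$ of $[0,1]$ with the following properties.*

*(a) Every model with infinitely many distinct unconditional beliefs is isomorphic to a probability by means of $g$.*

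*(b) For every $\eta>0$ there is $N$ such that, in every model with at least $N$ distinct unconditional beliefs, both (1) and the equation $g(m(A\cup B))=g(m(A))+g(m(B))$ for disjoint $A,B$ hold with error at most $\eta$.*

*In particular, every model of admissible rules that satisfies A5 is isomorphic to a probability.*

We first find $g$ in one specially chosen model, and then show that it works in the others. Fix a nonprincipal ultrafilter on the positive integers, and write $\lim^*$ for limits along it. Call an event $T$ *full* if it is non-null and $\{m(Y):Y\subseteq T\}=[0,m(T)]$.

**Lemma 3.2:** *There is a model of $(F,S)$ in which $\{m(A):A\subseteq X\}$ is closed for every event $X$, and which has full events $W=T_0\supseteq T_1\supseteq\cdots$ with $m(T_n)\to0$ and $m(T_n\setminus T_{n+1})\le m(T_{n+1})$.*

The proof uses standard compactness and exhaustion arguments, and is in the appendix. We work in this model through Lemma 3.7.

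Put $\tau_n=m(T_n)$. If $A\cap T_n=\emptyset$, the interval $[m(A),m(A\cup T_n)]$ is the *$n$-cell* of $A$. For $k\ge n$, the $k$-cells of the events $A\subseteq T_n\setminus T_k$ have union $[0,\tau_n]$, because $m(Y)$ lies in the $k$-cell of $Y\setminus T_k$.

An event is *thick* if it contains some $T_n$, and its belief is then a *thick value*. Since $m(A\cup T_n)\to m(A)$, thick values are dense in $[0,1]$.

We write $p\lesssim q$ if $p\le Cq$ for an absolute constant $C$, and $p\asymp q$ if $p\lesssim q\lesssim p$. The next lemma measures length by counting translates, as in the construction of Haar measure.

**Lemma 3.3:** *After a rescaling, the following hold.*

*(a) $\tau_n\asymp\tau_{n+1}$, and $m(A\cup Y)-m(A)\asymp m(Y)$ whenever $Y\subseteq T_n$ and $A\cap T_n=\emptyset$. In particular, $n$-cells have length $\asymp\tau_n$.*

*(b) Given a nondegenerate closed interval $J\subseteq[0,1]$, for all large $n$ it can be covered by $\asymp|J|/\tau_n$ $n$-cells, each meeting $J$, with no point in more than two of them.*

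*(c) $S$ is bi-Lipschitz, and $F(x,y)\asymp xy$.*

*(d) If $u$ is a thick value, then $F(x',u)-F(x,u)\asymp u(x'-x)$ for all sufficiently small $x<x'$.*

**Proof:** For $\tau>0$, a *$\tau$-step* is an interval $[x,G(x,\tau)]$ with $0\le x\le S(\tau)$. Thus $n$-cells are $\tau_n$-steps. Both endpoints increase with $x$, so no $\tau$-step lies in the interior of another.

Let $N_\tau(J)$ be the least number of $\tau$-steps that cover the closed interval $J$. It is finite, because every interval of length at most $\rho(\tau)$ lies in a step. It is nonincreasing in $\tau$. In a cover by intervals with no redundant member, no point lies in more than two members. Hence

$$N_\tau[a,c]\le N_\tau[a,b]+N_\tau[b,c]\le N_\tau[a,c]+2\qquad(a\le b\le c).\tag{2}$$

Suppose an interval $I$ is the union of a family $\mathcal C$ of $\tau$-steps whose left endpoints form a closed set. Then the intersection $[a,b]$ of $I$ with any $\tau$-step is covered by two members of $\mathcal C$. To see this, take the rightmost member containing $a$ and the leftmost member containing $b$. If they missed a point of $[a,b]$, a member containing that point would lie inside $(a,b)$, which is impossible.

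It follows that if a homeomorphism $\psi$ from $I$ onto another interval takes each member of $\mathcal C$ to a $\tau'$-step, then

$$\tfrac12N_\tau(J)\le N_{\tau'}(\psi(J))\le2N_\tau(J)\qquad(J\subseteq I).\tag{3}$$

Take $I=[0,\tau_n]$ and $\tau=\tau_k$ with $k\geq n$, and let $\mathcal C$ consist of the $k$-cells of the events $Y\subseteq T_n\setminus T_k$. Then (3) applies to three kinds of maps.

1. $\psi(t)=G(m(A),t)$, where $A\cap T_n=\emptyset$. It takes the cell of $Y$ to that of $A\cup Y$, so $\tau'=\tau_k$.
2. $\psi=S$, with $n=0$. It takes the cell of $Y$ to that of $W\setminus(Y\cup T_k)$, so $\tau'=\tau_k$.
3. $\psi(t)=D(t,m(U))$, where $U\supseteq T_n$. It takes the cell of $Y$ to the interval from $[Y|U]$ to $[Y\cup T_k|U]$, so $\tau'=[T_k|U]$.

Define
$$\nu(x)={\lim_k}^*\,N_{\tau_k}[0,x]\big/N_{\tau_k}[0,1].$$
The lengths of $\tau$-steps tend uniformly to 0 with $\tau$, so the denominator tends to infinity. By (2), the increment of $\nu$ over $J$ is $\lim^*N_{\tau_k}(J)/N_{\tau_k}[0,1]$. By (3) for the first kind of map, the increment over any $n$-cell lies between $\nu(\tau_n)/2$ and $2\nu(\tau_n)$.

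Finitely many $n$-cells cover $[0,1]$, so $\nu(\tau_n)>0$. Every nondegenerate interval contains a cell, so $\nu$ is strictly increasing. The largest number of disjoint $n$-cells tends to infinity, so $\nu(\tau_n)\to0$. Every interval of length at most $\rho(\tau_n)$ is covered by two $n$-cells, so $\nu$ is continuous.

Rescale by $\nu$. This does not affect covering numbers. Now $n$-cells have length between $\tau_n/2$ and $2\tau_n$, and maps of the first two kinds change lengths by a factor of at most 2. Also $\tau_n\le m(T_n\setminus T_{n+1})+2\tau_{n+1}\le3\tau_{n+1}$. This proves (a) and the claim about $S$. Any finite cover of $J$ by $n$-cells with no redundant member gives (b).

Every $\tau_k$-step has length at most $4\tau_k$. Together with (b), this gives $N_{\tau_k}(J)\asymp|J|/\tau_k$ for large $k$. By monotonicity and (a), $N_\tau(J)\asymp|J|/\tau$ for all $\tau$ that are small enough in terms of $J$.

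For a map $\psi$ of the third kind, (3) therefore gives $|\psi(J)|/|J|\asymp[T_k|U]/\tau_k$ for all large $k$. The right side does not involve $J$, so all difference quotients of $\psi$ are $\asymp\psi(\tau_n)/\tau_n$.

Taking $U=T_n$ gives $F(x,\tau_n)\asymp x\tau_n$. Monotonicity and (a) then give $F(x,y)\asymp xy$, or equivalently $D(a,b)\asymp a/b$. So for general $U\supseteq T_n$, the difference quotients of $\psi$ are $\asymp1/m(U)$. Inverting $\psi$ gives (d). $\square$

We now magnify $F$ near the edge $x=0$. For $t>0$ and $0<y\le1$, put

$$H(t,y)={\lim_j}^*\,jF(t/j,y).$$

Then $H$ is nondecreasing in each argument, $H(t,1)=t$, and $H(t,y)\asymp ty$.

**Lemma 3.4:** *$H$ is continuous. For all $t<t'$, all $u\in(0,1]$, and all non-null $B\subseteq C$,*

$$H(t',u)-H(t,u)\asymp u(t'-t),\tag{4}$$

$$H\big(H(t,[B|C]),m(C)\big)=H(t,m(B)).\tag{5}$$

**Proof:** For thick values $u$, (4) follows from Lemma 3.3(d). If $B$ is thick, then every small $x$ equals $[Y|B]$ for some $Y\subseteq B$, and so

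$$F(F(x,[B|C]),m(C))=m(Y)=F(x,m(B)).$$

Put $x=t/j$, multiply by $j$, and use the Lipschitz bound on $F(\cdot,m(C))$ near 0. This proves (5) for thick $B$.

Fix $t$, and suppose that the monotone function $H(t,\cdot)$ has a jump of size $\gamma>0$ at $y_0\in(0,1]$. We show that this jump has too many copies.

Take $U\supseteq T_n$ with $u=m(U)\ge1/2$, and put $z=[T_n|U]\asymp\tau_n$. If $Y\subseteq T_n$ is thick and $y=[Y|T_n]$, then $[Y|U]=F(y,z)$. Two applications of (5) give

$$H\big(H(t,F(y,z)),u\big)=H(t,m(Y))=H\big(H(t,y),\tau_n\big).$$

Both $u$ and $\tau_n$ are thick values. So, for any two such numbers $y<y'$, (4) gives

$$H(t,F(y',z))-H(t,F(y,z))\asymp\tau_n\big(H(t,y')-H(t,y)\big).$$

These numbers $y$ are dense in $(0,1]$ and include 1. Thus $H(t,\cdot)$ has a jump of size $\gtrsim\gamma\tau_n$ at $F(y_0,z)$.

Distinct values of $u$ give distinct points $F(y_0,z)$. All these points are $\lesssim\tau_n$, so the jumps at them sum to $\lesssim t\tau_n$. Hence the number of possible values of $u$ is $\lesssim t/\gamma$, whatever $n$ is. But the right endpoints of the $n$-cells supply $\gtrsim1/\tau_n$ values. For large $n$ this is a contradiction.

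So $H(t,\cdot)$ is continuous. By density, (4) holds for all $u$, and therefore $H$ is jointly continuous. To get (5) in general, apply it to $B\cup T_k\subseteq C\cup T_k$ and let $k\to\infty$. $\square$

For $0\le\epsilon<1$, put $e(t,\epsilon)=t-H(t,S(\epsilon))$. This is nondecreasing in $\epsilon$. Let $A$ and $Y$ be disjoint, with $A$ non-null, and write $a=m(A)$, $c=m(A\cup Y)$, and $\epsilon=[Y|A\cup Y]$. Since $[A|A\cup Y]=S(\epsilon)$, equations (5) and (4) give

$$H(t-e(t,\epsilon),c)=H(t,a),\tag{6}$$

$$H(t,c)-H(t,a)\asymp c\,e(t,\epsilon).\tag{7}$$

**Lemma 3.5:** *We have $e(t,\epsilon)\asymp t\epsilon$ for all $t$ and all sufficiently small $\epsilon$. Moreover, $H(t,y')-H(t,y)\asymp t(y'-y)$ for $0<y<y'\le1$.*

**Proof:** Choose an absolute constant $y_*\in(0,1/2)$ with $H(t,y_*)\le t/2$ for all $t$. For large $n$, cover $[y_*,1]$ by $\asymp1/\tau_n$ cells as in Lemma 3.3(b). The increments of $H(t,\cdot)$ over these cells have sum between $t/2$ and $2t$.

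Apply (7) to each cell $[a,c]$, with $Y=T_n$. Here $c\asymp1$, and $\epsilon=D(\tau_n,c)$ lies in $[\tau_n,K\tau_n]$ for an absolute constant $K$. Summing gives

$$e(t,\tau_n)\lesssim t\tau_n\lesssim e(t,K\tau_n).$$

The first claim follows from monotonicity and $\tau_n\asymp\tau_{n+1}$.

Now cover $[y,y']$ in the same way. For large $n$, (7) and the first claim show that the increment over each cell is $\asymp c\,t\,D(\tau_n,c)\asymp t\tau_n$. Sum over the $\asymp(y'-y)/\tau_n$ cells, let $n\to\infty$, and use the continuity of $H$. $\square$

**Lemma 3.6:** *There is an increasing homeomorphism $h$ of $[0,1]$, locally bi-Lipschitz on $(0,1]$, such that $h([B|C])\,h(m(C))=h(m(B))$ whenever $B\subseteq C\ne\emptyset$.*

**Proof:** By (4) and Lemma 3.5, $H$ is locally Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. At such points its partial derivatives satisfy $H_1\asymp y$ and $H_2\asymp t$.

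Fix $y\in(0,1)$. For small $\epsilon$, choose $n$ with $\tau_{n+1}<\epsilon\le\tau_n$, and an event $A$ whose $n$-cell contains $y$. Then $a=m(A)>0$. For $Y\subseteq T_n$ with $m(Y)=z$, we have $[Y|A\cup Y]=D(z,G(a,z))$. As $z$ runs through $[0,\tau_n]$, this varies continuously from 0 to a number at least $\tau_n$. Since $T_n$ is full, some $Y$ gives the value $\epsilon$.

We thus have numbers $a$ and $c$, within $O(\epsilon)$ of $y$, such that (6) holds for *every* $t$. If $H$ is differentiable at $(t,y)$, expanding (6) gives

$$H_1(t,y)\,e(t,\epsilon)=H_2(t,y)\,(c-a)+o(\epsilon).$$

Take $\epsilon=1/j$, and put $\alpha(t)=\lim^*j\,e(t,1/j)$ and $\beta(y)=\lim^*j(c-a)$. The first limit does not depend on $y$, and the second does not depend on $t$. We obtain

$$\alpha(t)H_1(t,y)=\beta(y)H_2(t,y)\quad\text{almost everywhere}.\tag{8}$$

Lemma 3.5 gives $\alpha(t)\asymp t$, so $\beta(y)\asymp y$ almost everywhere. Fixing a typical value of either variable in (8) shows that $\alpha$ and $\beta$ are Lebesgue measurable. Hence

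$$\xi(t)=\int_1^t\frac{ds}{\alpha(s)}\qquad\text{and}\qquad\zeta(y)=-\int_y^1\frac{ds}{\beta(s)}$$

are locally bi-Lipschitz increasing bijections onto $\mathbb R$ and $(-\infty,0]$, respectively.

In the coordinates $(\xi,\zeta)$, the function $H$ is locally Lipschitz, and by (8) its two partial derivatives agree almost everywhere. It is therefore a function of $\xi+\zeta$. Since $H(t,1)=t$, this means that

$$\xi(H(t,y))=\xi(t)+\zeta(y).$$

Now (5) becomes $\zeta([B|C])+\zeta(m(C))=\zeta(m(B))$. Take $h=e^\zeta$, with $h(0)=0$. If $B$ is null, both sides of the required equation vanish. $\square$

The next lemma is a nonsmooth form of the argument for the sum rule in Cox (1946) and Jaynes (2003, Chapter 2). It includes a standard step from the theory of regular variation.

**Lemma 3.7:** *After rescaling by $h$, there is $p>0$ such that $x^p+S(x)^p=1$ for all $x\in[0,1]$.*

**Proof:** We now have $[B|C]=m(B)/m(C)$ for $B\subseteq C$ with $C$ non-null, and $S$ is locally bi-Lipschitz on $(0,1)$. Put $\ell=-\log S$, a positive increasing function on $(0,1)$.

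Let $S$ be differentiable at $x\in(0,1)$. For small $z>0$, choose $n$ with $\tau_{n+1}<z\le\tau_n$, an event $A$ whose $n$-cell contains $x$, and $Y\subseteq T_n$ with $m(Y)=z$. Put $a=m(A)$ and $c=m(A\cup Y)$.

As $z\to0$, we have $a,c\to x$ and $|a-x|+|c-x|=O(c-a)$. The last estimate follows from Lemma 3.3(a), and survives the locally bi-Lipschitz rescaling. Applying A1 given $A\cup Y$, and then given $W\setminus A$, we get

$$a/c=S(z/c),\qquad S(c)/S(a)=S(z/S(a)).$$

Consequently,

$$\frac{\ell(z/S(a))}{\ell(z/c)}=\frac{\log S(a)-\log S(c)}{\log c-\log a}\longrightarrow q(x):=-\frac{xS'(x)}{S(x)}\in(0,\infty).$$

Let $L^-(\lambda)$ and $L^+(\lambda)$ be the lower and upper limits of $\ell(\lambda r)/\ell(r)$ as $r\to0$. Then

$$L^+(\lambda_1)\le q(x)\le L^-(\lambda_2)\qquad\text{if }0<\lambda_1<x/S(x)<\lambda_2.\tag{9}$$

For the first inequality, take $z=x'r$ with $\lambda_1S(x)<x'<x$. For small $r$ we have $z/c\le r$ and $z/S(a)\ge\lambda_1r$, and $\ell$ is increasing. The second inequality is symmetric.

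The numbers $x/S(x)$ at points of differentiability are dense in $(0,\infty)$. So $L^\pm$ are positive and finite, and $L^+(\lambda_1)\le L^-(\lambda_2)$ whenever $\lambda_1<\lambda_2$. Thus $L^-=L^+$ outside a countable set. The set on which they agree is a multiplicative group, so it is all of $(0,\infty)$. The common value is multiplicative and nondecreasing, and hence equals $\lambda^p$ for some $p\ge0$.

By (9), $q(x)=(x/S(x))^p$ almost everywhere. If $p=0$, then $xS(x)$ is constant on $(0,1)$, which is impossible. So $p>0$, and the locally Lipschitz function $x^p+S(x)^p$ has derivative zero almost everywhere. Its limit at 0 is 1. $\square$

**Proof of Theorem 3.1:** Let $g=(h\circ\nu)^p$, and rescale the original rules by $g$. Then $S(x)=1-x$.

If $U$ is a thick event of our special model, every small $x$ has the form $[Y|U]$. So Lemma 3.6 gives $F(x,u)=xu$ for each thick value $u$ and all sufficiently small $x$. Thick values are dense and $F$ is monotone. Therefore

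$$F(x,y)/x\to y\quad\text{as }x\to0,\text{ uniformly in }y\in[0,1].\tag{10}$$

This is a fact about the rules alone.

Now take any model that has an event $E$ with $0<m(E)\le\epsilon$. Let $B\subseteq C\ne\emptyset$, and fix $\gamma>0$.

Suppose first that $m(B)\ge\gamma$. Put $B'=B\cup E$, $C'=C\cup E$, and $x=[E|B']$. For $\epsilon\le\gamma$ we have $0<x\le D(\epsilon,\gamma)$, and

$$F(F(x,[B'|C']),m(C'))=m(E)=F(x,m(B')).$$

Divide by $x$ and use (10). This gives $[B'|C']\,m(C')=m(B')+o(1)$ as $\epsilon\to0$. By the uniform continuity of $G$, and of $D$ on $\{\gamma\le a\le b\le1\}$, we may remove the primes. The error tends to 0 uniformly over models and events.

If instead $m(B)<\gamma$, then $\mu=\min([B|C],m(C))$ satisfies $F(\mu,\mu)<\gamma$. So $[B|C]\,m(C)$ and $m(B)$ are both small when $\gamma$ is small.

Choosing first $\gamma$ and then $\epsilon$, we can make the error in (1) at most $\eta/2$. For disjoint $A,B$ with nonempty union $C$, we have $[A|C]+[B|C]=1$, and so $|m(A)+m(B)-m(C)|\le\eta$.

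Finally, a model with no such event $E$ has at most $2^{1/\rho(\epsilon)}$ unconditional beliefs. This proves (b). Letting $\eta\to0$ gives (a). $\square$

## 4. The Counterexample to Aczél's Theorem

We now show that the interval in A5 cannot be moved into the interior of $[0,1]$, and that conditional beliefs cannot take the place of unconditional ones.

**Theorem 4.1:** *For every $\eta\in(0,1/2)$ there are admissible rules, and a model Bel defined on all subsets of a countable domain, such that*

- *$S(x)=1-x$, and $F$ is infinitely differentiable on $(0,1)^2$;*
- *A3 holds for a continuous $G:\mathbb R^2\to\mathbb R$ that is strictly increasing in each argument;*
- *$V\mapsto\mathrm{Bel}(V)$ is a countably additive probability, positive on nonempty sets, whose range contains $[\eta,1-\eta]$;*
- *every number in $[0,1]$ equals $\mathrm{Bel}(V|U)$ for some $U$ and $V$.*

*Nevertheless, there is no one-to-one $g$ for which $V\mapsto g(\mathrm{Bel}(V))$ is a probability and (1) holds.*

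Like Halpern (1999a), we perturb a probability whose weights lie on widely separated scales. The new difficulty is to fill the range while keeping the perturbation isolated. We use sets of subsums that have both intervals and gaps, of the kind studied by Guthrie and Nymann (1988).

Let $b$ be a sufficiently large power of 4, and put $r=30\log_2b$ and $M=b^{3.5}$. The *position* of a weight $w$ is $-\log_bw$. The *centers* $z_0,z_1,z_2,\dots$ are

$$0,\ 30,\ 45,\ 75,\ 105,\ 135,\ \dots,$$

continuing in steps of 30. Put $\omega_j=b^{-z_j-2}$. The domain consists of the following weighted points.

- *Block $j$*, for each $j\ge0$, has $M$ points of weight $\omega_j$, and one point of weight $(1+2^{-i})\omega_j$ for each $i=1,\dots,r$.
- There is one *marker* at each position in $\{0,3,6,\dots\}$ that is not at distance exactly 6 from a center.
- There are two further markers: $u$ at position 6, and $v$ at position 11.5.

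Let $f(A)$ be the total weight of $A$, and let $\mathrm{pos}(A)=-\log_bf(A)$. Call $A$ a *$u$-event* if its heaviest point is $u$, and a *$v$-event* if its heaviest point is $v$.

For disjoint nonempty $A$ and $B$, put $\sigma(A,B)=1$ if $A$ is a $u$-event and $B$ is a $v$-event. Put $\sigma(A,B)=-1$ in the reverse case, and $\sigma(A,B)=0$ otherwise. With $\operatorname{logit}x=\log(x/(1-x))$, define

$$\operatorname{logit}\mathrm{Bel}(A|A\cup B)=\log\frac{f(A)}{f(B)}+\theta\,\sigma(A,B).\tag{11}$$

Here $\theta>0$ is small, and $e^\theta$ is a dyadic rational. Complete the definition by setting $\mathrm{Bel}(\emptyset|U)=0$, $\mathrm{Bel}(U|U)=1$, and $\mathrm{Bel}(V|U)=\mathrm{Bel}(V\cap U|U)$. Since $\sigma$ is antisymmetric, A1 holds with $S(x)=1-x$.

**Lemma 4.2:** *Every number in $I_j=[(r+1)\omega_j,M\omega_j]$ is the weight of a set of block points. The last two items of Theorem 4.1 hold.*

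**Proof:** Block $j$ realizes every multiple of $2^{-r}\omega_j$ in $[r\omega_j,M\omega_j]$: use the $r$ special points for the binary digits of the fractional part, and the others to adjust the integer part. Also $2^{-r}\omega_j\le\omega_{j+1}\le\omega_j/(r+2)$. So each element of $I_j$ is such a multiple plus a remainder in $[(r+1)\omega_{j+1},(r+2)\omega_{j+1}]\subseteq I_{j+1}$. Iterating proves the first claim.

We have $\sigma(V,\overline V)=0$, since $V$ or $\overline V$ contains the marker at 0. Thus $\mathrm{Bel}(V)=f(V)/f(W)$. As $b\to\infty$, we have $f(W)/(M\omega_0)\to1$ and $r/M\to0$. So for large $b$ the unconditional beliefs fill $[\eta,1-\eta]$.

Every nonnegative multiple of 3 is the distance from a marker to a center:

- the markers in $[45,75]$, with the centers from 75 on, give the multiples not congruent to $\pm6$ modulo 30;
- the markers at 21 and 9, with the centers from 45 on, give $24,54,\dots$ and $36,66,\dots$;
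- $u$, with the center 0, gives 6.

By the first claim, a set $Y$ of block points can have any position within 1.5 of any center. For a marker $w$ we have $\sigma(Y,\{w\})=0$. Hence $|\operatorname{logit}\mathrm{Bel}(Y|Y\cup\{w\})|$ takes every nonnegative value, and A1 gives the full range. $\square$

**Lemma 4.3:** *Let $A$ and $A'$ be nonempty.*

*(a) A $u$-event has position within $0.01$ of $6$, and every event with position within $0.2$ of $6$ is a $u$-event. The same holds for $v$ and $11.5$.*

*(b) If $\mathrm{pos}(A')-\mathrm{pos}(A)$ is within $0.2$ of $5.5$, then $A'$ is a $u$-event or a $v$-event.*

**Proof:** If a heaviest point of $A$ is in block $j$ or is the marker at $z_j$, then $\mathrm{pos}(A)$ is within 2 of $z_j$. Otherwise the heaviest point is a marker at a position $p$ that is at least 3 from every center. All lighter points together then weigh $O(b^{-p-1/2})$, so $\mathrm{pos}(A)$ is within $0.01$ of $p$. This gives (a).

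For (b), note that no event has position within $0.3$ of 17, so $A$ is not a $v$-event. Suppose $A'$ is not one either. Two positions within 2 of centers differ by at most 4 or at least 11. Two markers other than $v$ differ in position by a multiple of 3. So one event lies near a center and the other near a marker, and the distance between these must be 6. The only such pair is the center 0 and the marker $u$. Thus $A'$ is a $u$-event. $\square$

An instance of A2 is described by the disjoint sets $A_1=V'\cap V\cap U$, $A_2=(V\cap U)\setminus V'$, and $A_3=U\setminus V$. If one of them is empty, the instance follows from the boundary values of $F$. So consider triples of nonempty sets.

For nonempty $I\subseteq\{1,2,3\}$, write $A_I=\bigcup_{i\in I}A_i$ and $f_I=f(A_I)$. The *point* and the *type* of the triple are

$$(X,Y)=\Big(\log\frac{f_1}{f_2},\ \log\frac{f_{12}}{f_3}\Big),\qquad s=\big(\sigma(A_1,A_2),\ \sigma(A_{12},A_3),\ \sigma(A_1,A_{23})\big).$$

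**Lemma 4.4:** *The points of triples of different types are more than 3 apart.*

**Proof:** Let $(A_i)$ and $(A_i')$ have points within distance 3. Then the ratios $f_I/f_{123}$ for the two triples agree up to a factor $e^6$. Since $b$ is large, there is $\kappa$ such that

$$|\mathrm{pos}(A_I)-\mathrm{pos}(A'_I)-\kappa|\le0.01\quad\text{for all }I.$$

We must show that the types agree, so we may assume that $(A_i)$ has nonzero type. Then some part $A_i$ is a $u$-event and another part $A_j$ is a $v$-event. By Lemma 4.3(b) for $A_i'$ and $A_j'$, the set $A_j'$ is a $u$-event or a $v$-event. Hence $\kappa$ is within $0.02$ of $5.5$ or of 0.

In the first case, apply Lemma 4.3(b) to $A_l'$ and $A_l$, where $l$ is the third index. It shows that $A_l$ contains $u$ or $v$, contradicting disjointness. In the second case, Lemma 4.3(a) shows that each $A'_I$ is a $u$-event or a $v$-event exactly when $A_I$ is. So the types agree. $\square$

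**Lemma 4.5:** *For small enough $\theta$, A2 holds for an admissible $F$ that is infinitely differentiable on $(0,1)^2$.*

**Proof:** Use the coordinates $X=\operatorname{logit}x$ and $Y=\operatorname{logit}y$, and put $\Phi(X,Y)=\operatorname{logit}(xy)$. Its partial derivatives are

$$\Phi_X=\frac{1-x}{1-xy},\qquad\Phi_Y=\frac{1-y}{1-xy}.$$

They lie in $(0,1)$, their sum is at least 1, and they change by a bounded factor when $(X,Y)$ moves a bounded distance. At the point of a triple,

$$\Phi=\log\frac{f_1}{f_{23}},\qquad\Phi_X=\frac{f_2f_{123}}{f_{12}f_{23}},\qquad\Phi_Y=\frac{f_3}{f_{23}}.$$

Let $P_s$ be the set of points of triples of type $s$, and put

$$\Phi^s(X,Y)=\Phi(X-\theta s_1,Y-\theta s_2)+\theta s_3.$$

For each nonzero type that occurs, choose a smooth $\chi_s:\mathbb R^2\to[0,1]$ that equals 1 within distance $1/2$ of $P_s$, vanishes at distance 1 or more from $P_s$, and has gradient $\lesssim1$. By Lemma 4.4, the supports are disjoint and avoid the points of type 0. Define $F$ on the open square by

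$$\operatorname{logit}F=\Phi+\sum_{s\ne0}\chi_s\cdot(\Phi^s-\Phi).$$

By (11), A2 holds for every triple when $\theta<1/4$.

To prove monotonicity, we claim that at distance less than 2 from $P_s$,

$$|s_3-s_1\Phi_X-s_2\Phi_Y|\lesssim\min(\Phi_X,\Phi_Y).\tag{12}$$

Take a triple of type $s$ within distance 2. By Lemma 4.3(a), changing the weight of an event by a factor of at most 2 does not affect whether it is a $u$-event or a $v$-event. There are three cases.

- If $f_3\le f_2$, then $s_3=s_1$. The left side of (12) is at most $(1-\Phi_X)+\Phi_Y\le2\Phi_Y$, and $\Phi_X\gtrsim1$.
- If $f_2<f_3$ and $f_2\le f_1$, then $s_2=s_3=\sigma(A_1,A_3)$. The left side is at most $2\Phi_X$, and $\Phi_Y\gtrsim1$.
- If $f_1<f_2<f_3$, then both derivatives are $\gtrsim1$.

This proves (12). Integrating in the parameter $\theta$ gives $|\Phi^s-\Phi|\lesssim\theta\min(\Phi_X,\Phi_Y)$ on the support of $\chi_s$. There, the $X$-derivative of $\operatorname{logit}F$ is

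$$(1-\chi_s)\Phi_X+\chi_s\Phi^s_X+(\partial_X\chi_s)(\Phi^s-\Phi)\ge(c-C\theta)\Phi_X$$

for absolute constants $c,C>0$. This is positive for small $\theta$. The same holds for the $Y$-derivative. Outside the supports, $F(x,y)=xy$.

Finally, put $F(x,y)=xy$ on the boundary of the square. We have $|\operatorname{logit}F-\Phi|\lesssim\min(\Phi_X,\Phi_Y)\le1$. This gives continuity at boundary points where $xy\in\{0,1\}$. At every other boundary point, $\Phi_X$ or $\Phi_Y$ tends to 0, which again gives continuity. So $F$ is admissible. $\square$

**Lemma 4.6:** *There is no one-to-one $g$ for which $Q(V)=g(\mathrm{Bel}(V))$ is a probability and (1) holds.*

**Proof:** Suppose there is. Then $Q(V)=q(f(V))$ for some function $q$. Since $g$ is one-to-one and $g(0)=0$, $Q$ is positive on nonempty sets. By Lemma 4.2 and additivity,

$$q(y+w)=q(y)+q(w)\quad\text{for all }y\in I_0\text{ and all marker weights }w.$$

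Marker weights are powers of 2 and are at most 1, and $[1,2]\subseteq I_0$. If $w<w'$ are marker weights, we can pass from 1 to $1+w'$ in one step of size $w'$ or in $w'/w$ steps of size $w$. So $q(w')/w'=q(w)/w$. Since 1 is a marker weight, $q(w)=wq(1)$ for all marker weights. These are arbitrarily small, so stepping from 1 gives $q(y)=yq(1)$ for every dyadic rational $y\in I_0$.

Choose a set $Z$ of block points of weight $e^\theta b^{-1/2}$, a dyadic rational in $I_0$. By (11), both $\mathrm{Bel}(Z|Z\cup\{u\})$ and $\mathrm{Bel}(\{u\}|\{u,v\})$ have odds $e^\theta b^{5.5}$, so they are equal. By (1),

$$Q(Z)/Q(\{u\})=Q(\{u\})/Q(\{v\}).$$

The left side is $e^\theta b^{5.5}$ and the right side is $b^{5.5}$, a contradiction. $\square$

Lemma 2.1 provides $G$ on $\Delta$. It equals $x+y$ on the boundary of $\Delta$, so we may extend it by $x+y$ to the whole plane. Together with Lemmas 4.2, 4.5, and 4.6, this proves Theorem 4.1.

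## 5. An Exact Theorem for Finite Domains

On a finite domain, Theorem 3.1(b) is only approximate. An exact statement holds if the rules are given by formulas.

We use two facts about sets definable in an o-minimal expansion of the real field (van den Dries, 1998). The finite members of a definable family have bounded size. If a definable $Z\subseteq\mathbb R^{d+1}$ has empty interior, then the points of $\mathbb R^d$ over which its fiber is infinite form a definable set with empty interior. A definable subset of $\mathbb R$ with empty interior is finite. So, by induction, a definable set with empty interior cannot contain grids $E_1\times\dots\times E_d$ with all the $E_i$ arbitrarily large.

**Theorem 5.1:** *Let $(F,S)$ be admissible, real-analytic on $(0,1)^2$ and $(0,1)$, and definable in an o-minimal expansion of the real field. There is $N$, depending on the rules, such that every model with at least $N$ distinct unconditional beliefs is isomorphic to a probability.*

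This covers admissible rules that are analytic on neighborhoods of their closed domains. It also covers those given throughout the open domains by single expressions in arithmetic operations, $\exp$, and $\log$. Both kinds are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries & Miller, 1994).

**Proof:** If the number of unconditional beliefs in a model is bounded, take $N$ above the bound. Otherwise, by Section 2, there are models with arbitrarily many disjoint non-null events. These contain arbitrarily long chains of events with distinct beliefs in $(0,1)$.

If $A\subseteq B\subseteq C$ in such a chain have beliefs $a<b<c$, then

$$F(D(a,b),D(b,c))=D(a,c),\tag{13}$$

$$F(S(D(a,b)),b)=F\big(S(D(S(b),S(a))),S(a)\big).\tag{14}$$

Equation (13) is A2, and both sides of (14) equal $m(B\setminus A)$. Cutting the chains into consecutive runs shows that the solution sets of (13) and (14) contain arbitrarily large grids. Each therefore has nonempty interior.

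Under the homeomorphism $(a,b,c)\mapsto(D(a,b),D(b,c),c)$, equation (13) becomes associativity. So $F$ is associative on an open set, and hence everywhere by analyticity and continuity.

Differentiating the associativity equation gives $F_1(F(x,y),z)F_1(x,y)=F_1(x,F(y,z))$. Suppose that $F_1(x_0,y_0)=0$ at an interior point. This identity and analyticity give first $F_1(x_0,\cdot)\equiv0$, and then $F_1(x,\cdot)\equiv0$ for all $x>x_0$. That contradicts strict monotonicity. So $D$ is analytic on $\{0<a<b<1\}$, and (14) holds throughout this set.

An associative admissible $F$ becomes multiplication after a rescaling (Aczél, 1966, Section 6.2). Then (14) reads $bS(a/b)=S(a)S(S(b)/S(a))$, which is Cox's equation for $S$. When $F$ is multiplication and the decreasing involution $S$ satisfies this equation identically, every model is isomorphic to a probability (Paris, 1994; Halpern, 1999b, Theorem 3). $\square$

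The proof gives a dichotomy. Rules of this kind either have only probabilistic models, or can distinguish only boundedly many unconditional beliefs in any one model.

## 6. Discussion

The status of range assumptions in Cox's theorem is now as follows.

- Let $J\subseteq[0,1]$ be a nondegenerate closed interval. Density of the unconditional beliefs in $J$ forces Cox's conclusion for all admissible rules if and only if $J$ contains 0 or 1. This follows from Theorems 3.1 and 4.1, using A1 for the endpoint 1.
- Aczél's theorem fails on the weak reading, even when $F$ is admissible. For admissible rules, the strong reading suffices even when it is imposed only for $U=W$. We have not settled the strong reading for arbitrary $F$.
- Viewed as a condition on admissible rules, A5′ is strictly weaker than having a model that satisfies A4. Paris shows that A4 makes the rules a rescaling of $xy$ and $1-x$, which satisfy A5′. The nonassociative rules of Section 2 satisfy A5′ too.
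- Halpern (1999a) conjectured that functions satisfying Cox's assumptions are close to probabilities in some sense. Theorem 3.1(b) gives one such sense, for fixed admissible rules satisfying A5′ and models with many unconditional beliefs. The proof gives no explicit bound on $N$.

Earlier repairs of Cox's argument set out to secure the associativity of $F$. Theorem 3.1 shows that the conclusion can hold without it. For admissible rules, it is enough that belief in unlikely events comes in all small degrees.

## Appendix A. Proof of Lemma 3.2

Choose models $\mathrm{Bel}_i$ witnessing A5′ for $\epsilon=1/i$, and form the ultraproduct of their algebras. Its events are represented by sequences $(V_i)$. Put $\mathrm{Bel}(V|U)=\lim^*\mathrm{Bel}_i(V_i|U_i)$. Since $F$ and $S$ are continuous, this is a model, and the range of $m$ contains $[0,\delta]$. It has the following property.

$(*)$ If $A^1,A^2,\ldots\subseteq X$ and $m(A^n)\to t$, then $m(A)=t$ for some $A\subseteq X$. If the $A^n$ increase, then $A$ can be chosen to contain them all.

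To see this, choose representatives $A^n_i\subseteq X_i$, increasing in $n$ in the second case. Let $n(i)$ be the largest $n\le i$ with $|\mathrm{Bel}_i(A^n_i)-m(A^n)|<1/n$, or 1 if there is none. Then $n(i)\to\infty$ along the ultrafilter, and $A=(A_i^{n(i)})$ works.

Property $(*)$ gives the closedness claim. It remains to find the $T_n$. We need not arrange that $T_0=W$, since restricting the model to $T_0$ changes $m$ by an increasing homeomorphism and preserves the other properties.

*Case 1: some non-null event $R$ contains no atom.* We follow Sierpiński's exhaustion argument. Every non-null $X\subseteq R$ splits into arbitrarily many non-null parts, so it has non-null subevents of arbitrarily small belief.

Given $t<m(X)$, start with $A^0=\emptyset$. Among the events between $A^{n-1}$ and $X$ with belief at most $t$, choose $A^n$ with belief within $1/n$ of the supremum. Take $A$ as in $(*)$. If $m(A)<t$, we can add a small non-null part of $X\setminus A$ and keep the belief below $t$. This contradicts the choice of $A^n$ for large $n$. Hence $X$ is full.

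Put $T_0=R$, and choose $T_{n+1}\subseteq T_n$ so that $[T_{n+1}|T_n]$ is the fixed point of $S$. Then $m(T_{n+1})=m(T_n\setminus T_{n+1})>0$. This tends to 0, because the events $T_n\setminus T_{n+1}$ are disjoint.

*Case 2: every non-null event contains an atom.* Take a maximal disjoint family of atoms. Only finitely many have belief above any positive number, so we can list them as $E_1,E_2,\dots$ in order of nonincreasing belief. The list is infinite, since $m$ takes infinitely many values. Put $R_n=W\setminus(E_1\cup\dots\cup E_n)$. By $(*)$ and maximality, $m(R_n)\to0$.

Fix $n_0$ with $m(E_{n_0})\le\delta$, and let $n\ge n_0$. Every $t<m(E_n)$ equals $m(V)$ for some $V$. This $V$ meets each of $E_1,\dots,E_n$ in a null event, so $t\le m(R_n)$. Thus $m(E_n)\le m(R_n)$.

The greedy algorithm of Kakeya (1914) now shows that $R_n$ is full. Given $t\le m(R_n)$, we construct $A_k\subseteq R_n\setminus R_k$, for $k\ge n$, with

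$$m(A_k)\le t\le m(A_k\cup R_k).$$

Start with $A_n=\emptyset$. If $m(A_k\cup E_{k+1})\le t$, put $A_{k+1}=A_k\cup E_{k+1}$. Otherwise put $A_{k+1}=A_k$, and note that $t<m(A_k\cup E_{k+1})\le m(A_k\cup R_{k+1})$ by Lemma 2.1. Since $m(R_k)\to0$, we get $m(A_k)\to t$, and $(*)$ applies.

The events $T_n=R_{n_0+n}$ have the required properties. $\square$
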